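# Weak noise on every qubit makes shallow two-dimensional Clifford distributions LPN-hard to learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clifford circuits have efficiently learnable output distributions. One $T$-gate makes density modelling as hard as learning parity with noise (LPN), but the hard instances are destroyed if all qubits are noisy. We determine how far hardness extends when every qubit is depolarized at a constant rate $p$ after every layer. For sufficiently small $p$, we show that Clifford circuits on a square grid are hard to learn at every depth between an absolute constant and $\frac1{20}p^{-1}\ln(1/p)$. Generative modelling is hard under subexponential LPN, and density modelling is hard under polynomial LPN. Unconditionally, both tasks need $2^{\Omega(\sqrt n/\log^2 n)}$ statistical queries of inverse polynomial tolerance. These results hold for every constant total variation error below one. The dimension is optimal, and the upper limit on the depth is optimal up to a constant factor: at fixed $p$, noisy circuits with arbitrary gates are learnable in polynomial time on a line, and on the grid at every constant depth above $O(p^{-1}\ln(1/p))$.

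---

A quantum circuit followed by a measurement is a generative model, and one would like to know when such a model can be inferred from its samples. Hinsche *et al.* [1] studied this question in the framework of Kearns *et al.* [2]. They learned Clifford distributions by Gaussian elimination and proved three lower bounds for circuits on a line. At depth $n^{\Omega(1)}$, one $T$-gate makes evaluators LPN-hard to learn, and a universal gate set makes generators hard to learn if pseudorandom functions exist. At depth $\omega(\log n)$, Clifford circuits defeat statistical query algorithms. Lower bounds for random and free-fermion circuits followed [3, 4].

Ref. [1] also observes that depolarizing noise can replace the $T$-gate. This works when the noise acts on the qubit that holds the parity. On a device, however, all qubits are noisy. A parity of $w$ bits is then damped by at least $(1-p)^w$, and every circuit of depth $\omega(\log n)$ has nearly uniform output [5]. It is therefore unclear whether any of the three lower bounds has a counterpart for noisy hardware.

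In this work we show that all three do, in two dimensions, at constant depth and with Clifford gates only. The hardness comes entirely from the noise: our circuits are efficiently learnable at $p=0$, and they can be sampled classically at every $p$. We also show that there is no such counterpart on a line, or at constant depths much larger than $p^{-1}\ln(1/p)$.

To our knowledge, no earlier lower bound for learning these distributions from samples tolerates constant noise on all qubits. LPN-hardness of noisy stabilizer problems was known in other access models [6, 7]. The closest result is by Kumar *et al.* [8], who prove that certain noisy code distributions are hard for statistical queries that each read a limited number of bits. Fault-tolerant shallow Clifford circuits exist in three and in two dimensions [9, 10]. They protect a decoded output, whereas a learner sees all raw outcomes, and these may expose the unknown gates. We need a construction that protects the signal and also keeps the secret.

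***Setting.*** — A *noisy circuit of depth $d$* starts in $|0^n\rangle$ and applies exactly $d$ layers of disjoint single-qubit and nearest-neighbour two-qubit unitaries. After each layer, every qubit, idle or not, undergoes
$$\mathcal N_p(\rho)=(1-p)\rho+p\,\mathrm{tr}(\rho)\,I/2 .$$
All qubits are then measured in the computational basis. We write $\mathcal D^{p}_{\rm Cl}(n,d)$ for the output distributions of such circuits with Clifford gates on a $\sqrt n\times\sqrt n$ grid. Since idle layers add noise, these classes are not nested in $d$.

An algorithm *$(\varepsilon,\delta)$-learns* a class if, for each $P$ in the class, it outputs with probability at least $1-\delta$ a representation of some $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$. The representation is either a *generator*, which samples from $Q$ efficiently, or an *evaluator*, which computes $Q(y)$ efficiently. The learner knows $n$, $d$ and $p$.

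In the LPN problem of dimension $k$, one must distinguish uniformly random pairs from pairs $(a,a\cdot s+e)$. Here $s\in\mathbb F_2^k$ is a uniform secret, each $a$ is uniform, and each $e$ equals $1$ with probability $1/4$. We use two assumptions.

- **LPN:** no polynomial-time algorithm has inverse polynomial advantage for all large $k$. This follows from the search version assumed in Ref. [1], see Ref. [11].
- **Subexponential LPN:** no algorithm with running time $2^{O(\sqrt k)}$ has advantage $2^{-O(\sqrt k)}$ for all large $k$. Assumptions of this strength are used in Refs. [12, 13]. The best known attack takes time $2^{O(k/\log k)}$ [14].

If an assumption is made against quantum algorithms, the corresponding theorem covers quantum learners and quantum representations.

Let $d_*(p)=p^{-1}\ln(1/p)$. Our construction provides absolute constants $p_0>0$ and $d_0$. We say that a fixed pair $(p,d)$ lies *in the window* if $p$ is rational and
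$$0<p\le p_0,\qquad d_0\le d\le d_*(p)/20 .$$

***Hardness of learning generators.*** — Our main result is the following.

**Theorem 1.** *Fix $(p,d)$ in the window and constants $\varepsilon,\delta<1$. Under subexponential LPN, no polynomial-time algorithm $(\varepsilon,\delta)$-learns $\mathcal D^p_{\rm Cl}(n,d)$ from samples with respect to a generator. This holds even if the learner is given all layers of the circuit but one.*

*Proof (sketch):* For a public matrix $A$ and secret strings $b,\kappa$, consider the samples
$$(x,\;b+\kappa\circ x+As+e).\tag{1}$$
Here $x$ and $s$ are uniform, $e$ is constant-rate noise, and $\circ$ is the entrywise product. We build a shallow circuit whose raw output can be simulated from (1) without the secret, and can be decoded back with few errors. Two-dimensional patches carry $s$ and compute $As$ reliably. Unprotected one-dimensional tails collect physical faults into $e$.

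A generator would produce a sample of the form (1) with a new $x$ and little extra noise. To rule this out, we plant a parity check of logarithmic weight in $A$. Such a sample gives the check an inverse polynomial bias, and a positivity argument shows that the generator's other outputs cannot cancel it. By subexponential LPN, the training samples can be replaced by strings that are uniform apart from this one check. A Fourier expansion shows that the bias is then much smaller, a contradiction. $\square$

The patches use the mechanism behind noise-robust cat states [15], analysed by the counting argument of Ref. [16]. Sparse checks as trapdoors go back to Alekhnovich [17], and checks of logarithmic weight appear in Refs. [12, 13, 18]. We reach depth $\Omega(d_*)$ with a repetition code, as was done for noisy IQP circuits [19].

***Hardness of learning evaluators.*** — For density modelling, the assumption of Ref. [1] suffices.

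**Theorem 2.** *Fix $(p,d)$ in the window and constants $\varepsilon,\delta<1$. Under LPN, no polynomial-time algorithm $(\varepsilon,\delta)$-learns $\mathcal D^p_{\rm Cl}(n,d)$ with respect to an evaluator, even if it is given the entire circuit.*

*Proof (sketch):* An accurate evaluator gives far more weight to encodings of noisy codewords than to encodings of random strings, and so distinguishes the two. $\square$

The obstacle here differs from that in Ref. [1], where an evaluator is easy to write down once the circuit is known.

***Hardness for statistical query algorithms.*** — A statistical query of tolerance $\tau$ returns $\mathbf E_{y\sim P}\,\phi(y)$ up to error $\tau$, for a chosen $\phi:\{0,1\}^n\to[-1,1]$. We place no locality or efficiency restriction on $\phi$.

**Theorem 3.** *Fix $(p,d)$ in the window and constants $\varepsilon,\delta<1$. There is $\gamma>0$ such that, for large $n$, any algorithm that $(\varepsilon,\delta)$-learns $\mathcal D^p_{\rm Cl}(n,d)$ from statistical queries of tolerance at least $2^{-\gamma\sqrt n/\log^2n}$ makes at least $2^{\gamma\sqrt n/\log^2n}$ queries. This holds for generators and for evaluators.*

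*Proof (sketch):* Take a code with linear dual distance in (1). The expectation of any query then has exponentially small variance over $b$. $\square$

***Learning on a line and at larger depth.*** — The geometry and the depth limit in Theorems 1–3 are both needed.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for fixed $p\in(0,1/2]$ and noisy circuits with arbitrary gates.*

1. *On a line, the output distributions at every depth are learnable to error $\varepsilon$ in time $(n/\varepsilon)^{O_p(1)}$.*
2. *On a square grid, those at depth $d\ge C d_*(p)$ are learnable to error $\varepsilon$ in time $(n/\varepsilon)^{O(d/p)}$.*

*The algorithms return a generator and an evaluator. They use only statistical queries, whose inverse tolerance obeys the same bounds.*

*Proof (sketch):* At small depth, the last noise layer erases whole intervals of a line, so the distribution is close to a Markov chain of logarithmic order. At large depth, the marginals have a convergent cluster expansion whose terms can be estimated from data. $\square$

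The structural ideas behind Theorem 4 come from earlier work. Refs. [20, 21] use the fact that noise cuts shallow circuits on a line. Ref. [22] proves decay of connected correlations beyond depth $O(d_*)$, and Ref. [23] gives a polynomial-time sampler for *known* circuits beyond a critical depth. We derive the learning statement, with a full proof, to show that our lower bounds are tight in dimension and depth.

***Conclusions.*** — Under weak constant noise, worst-case learnability on a grid is not monotone in the depth. Learning is hard throughout the window, under the stated assumptions, and easy again at constant depths above $Cd_*(p)$. On a line it is always easy.

Several questions remain. We have not optimized $p_0$ and $d_0$, and our values are far from experimental ones. We do not know whether polynomial LPN suffices for Theorem 1. It is also open whether the second part of Theorem 4 can be made polynomial when $d$ grows slowly with $n$.

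## Appendix A: Preliminaries

Bit strings are added over $\mathbb F_2$. For $h,v\in\mathbb F_2^m$, let $|h|$ be the Hamming weight, and put
$$\chi_h(v)=(-1)^{h\cdot v},\qquad \mathrm{bias}(v)=\frac1m\sum_i(-1)^{v_i}.$$
A random bit $e$ *has bias* $\lambda$ if $\mathbf E(-1)^e=\lambda$. If $u$ has independent bits, Hoeffding's inequality bounds the probability that $\mathrm{bias}(u)$ exceeds its mean by $\zeta$ by $e^{-m\zeta^2/2}$, and likewise for the lower tail. All coins below have efficiently computable biases, and we ignore the exponentially small error in sampling them.

For $A\in\mathbb F_2^{m\times k}$, $b,\kappa\in\mathbb F_2^m$ and $\lambda\in(0,1/2]$, let $\mathcal R_{A,b,\kappa}$ be the distribution (1), where the bits of $e$ are independent with bias $\lambda$. A pair $(x,z)$ is *valid* for $(A,b,\kappa)$ if
$$\max_s\ \mathrm{bias}(z+b+\kappa\circ x+As)\ge0.7\lambda .$$
For fixed $x$, the fraction of valid $z$ is at most
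$$\nu:=2^k e^{-0.245\lambda^2m}.\tag{A1}$$

We use three published results.

**Fact A** (planar decoding [24]). Given a planar graph with a bit $y_{uv}$ on each edge, one can find in polynomial time vertex bits $\hat\sigma$ that minimize the number of edges with $\hat\sigma_u+\hat\sigma_v\ne y_{uv}$.

**Fact B** (hypercontractivity [25]). Let $\|X\|_r=(2^{-n}\mathrm{tr}|X|^r)^{1/r}$. If $1<r\le r'$ and $(1-p)^2\le(r-1)/(r'-1)$, then $\|\mathcal N_p^{\otimes n}(X)\|_{r'}\le\|X\|_r$.

**Fact C** (cluster expansion [26, 27]). There is an absolute constant $\omega\in(0,1)$ with the following property. Take a graph on $\Lambda$ of maximum degree at most $8$, with complex weights $w_\Gamma$ on its connected vertex sets, and put
$$Z(w)=\sum_{S\subseteq\Lambda}\ \prod_{\Gamma\text{ a component of }S}w_\Gamma .$$
On the polydisc $|w_\Gamma|\le\omega^{|\Gamma|}$, the function $\log Z$ is analytic and $|\log Z|\le|\Lambda|$. Its Taylor coefficients up to order $\ell$ in $u$, for the weights $u^{|\Gamma|}w_\Gamma$, can be computed from the weights with $|\Gamma|\le\ell$ in time $\mathrm{poly}(|\Lambda|)2^{O(\ell)}$.

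## Appendix B: A useful reduction

All three lower bounds rest on one embedding.

**Lemma 5** (Noisy embedding). *There are absolute constants $p_0,d_0$ such that each $(p,d)$ in the window has a constant $\lambda\in(0,1/2]$ with the following property. Let $A\in\mathbb F_2^{m\times k}$ with $1\le k\le m$. There are distributions $P_{A,b,\kappa}\in\mathcal D^p_{\rm Cl}(n,d)$, with $n=O(m^2\log^4m)$, whose circuits are efficiently constructible and depend on $(b,\kappa)$ in one layer only. Given only $A$, one can efficiently sample a string $Y_0$ and compute a linear map $\mathrm{Enc}$ and a map $\mathrm{Dec}$ such that:*

*(a) If $(x,z)\sim\mathcal R_{A,b,\kappa}$ is independent of $Y_0$, then $Y_0+\mathrm{Enc}(x,z)\sim P_{A,b,\kappa}$.*

*(b) $\mathrm{Dec}(y+\mathrm{Enc}(x,z))=\mathrm{Dec}(y)+(x,z)$ for all $y,x,z$.*

*(c) With probability $1-o(1)$ as $m\to\infty$, uniformly in $A$, there is $c\in\mathbb F_2^k$ such that $\mathrm{Dec}(Y_0)$ agrees with $(0,Ac)$ outside a set of at most $m/8$ indices $i\in[m]$.*

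*Proof:* **Step 1: spins and probes.** Let $L=\lceil40\ln m\rceil$. Take an $m\times(k+1)$ array of *cells*, each a square of $3L^2\times3L^2$ sites of $\mathbb Z^2$. For $j\le k$ we define two kinds of rectangular *patches*. The patch $\mathsf S_j$ is the $j$th column of cells. The patch $\mathsf B_{ij}$ is the union of the cells $(i,j)$ and $(i,j+1)$. Each patch has its own *spin* on each of its sites, so a site carries at most three patch spins.

A *probe* is a set of at most three spins, whose parity will be recorded. We use the following probes.

- *Edge probes.* Any two neighbouring spins of the same patch form a probe.
- *Junction probes.* In each cell $(i,j)$ with $j\le k$, mark $L$ sites in a row, spaced $3L$ apart. Each marked site has one probe. It contains that site's spin of $\mathsf B_{ij}$, its spin of $\mathsf B_{i,j-1}$ if $j>1$, and its spin of $\mathsf S_j$ if $A_{ij}=1$.
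- *Tail probes.* The top right spin of $\mathsf B_{ik}$ is the $i$th *root*. From it, a path of $K\ge1$ new spins runs to the right. There are $K+1$ *path probes*: one for each edge of the path, and an *end probe* containing only the last spin. The last site also holds an isolated spin, which forms a probe called the *twin*.

The $i$th *tail* consists of these new spins and probes, and excludes the root. Let $M$ be the matrix that maps spin values to probe parities. For $u\in\mathbb F_2^m$, let $E_0u$, $E_1u$ and $E_2u$ place $u_i$ on the first path probe, the end probe and the twin of tail $i$, respectively, with zeros elsewhere.

Given $s$, assign $s_j$ to all of $\mathsf S_j$, assign $\sum_{j'\le j}A_{ij'}s_{j'}$ to all of $\mathsf B_{ij}$, assign $(As)_i$ to the $i$th path, and assign zero to the isolated spins. Only end probes can then have odd parity, and hence
$$E_1As\in\operatorname{im}M.\tag{B1}$$

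**Step 2: the circuit.** Let $a>0$ be a small absolute constant, fixed in Step 5. We call the depth *short* if $d\le a/p$ and *long* otherwise. Put $g=1$ in the short case. In the long case, let $g$ be the least odd integer that is at least $p^{-1/8}$. Each spin and each probe is a qubit. The circuit has three stages.

1. Apply $H$ to all spins, a CNOT from each spin to each probe containing it, and $H$ to all spins again.
2. Wait for $d_1-1$ layers. In one further layer, apply $X^{b_i}$ to the $i$th end probe and then swap it with its twin if $\kappa_i=1$. For each $i$ this is one two-qubit Clifford gate.
3. In the long case only, apply a CNOT from each probe to each of $g^2$ fresh qubits, its *copies*. Then wait until the depth is $d$.

To make the circuit local, give each site a square of qubits of side $O(g)$, with fixed slots for its spins, probes and copies. Each probe is stored at the site of one of its spins, and each twin is adjacent to its end probe. Every CNOT then acts within one site or between adjacent sites.

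Group the possible CNOTs into classes of translates by $3\mathbb Z^2$. The gates of one class can be executed together in $O(g)$ layers, by swapping along disjoint paths and back. We go through all classes in a fixed order, whether or not they are used. Stage 1 then takes $O(g)$ layers, the copying takes $O(g^3)$ layers, and all tails follow the same schedule. SWAP gates commute with $\mathcal N_p^{\otimes n}$, so we may follow qubits rather than positions and ignore the routing. Idle qubits fill up a square grid with $n=O(m^2L^4)$.

Let $d_0$ be one more than the depth of stage 1 for $g=1$. In the short case, choose $d_1\ge1$ so that the total depth is $d$. In the long case, put $d_1=\lfloor a/2p\rfloor$. For small $p_0$, all gates then fit within $a/p<d$ layers. In both cases set $K=\lceil1/(pd_1)\rceil$. In the long case $K\le4/a+1$.

**Step 3: the output distribution.** The channel $\mathcal N_p$ is the composition of independent $X$, $Y$ and $Z$ *faults*, each of probability $(1-\sqrt{1-p})/2\le p/2$. In a Clifford circuit, each fault adds a fixed vector to the outcome. All gates after stage 1 permute basis states, so from then on we may treat the state as a classical string. The secret gates commute with the noise of their own layer, and we regard them as acting after it.

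Consider the string on spins and probes just before the secret gates. Without faults, it results from measuring $\sum_\sigma (H^{\otimes}|\sigma\rangle)|M\sigma\rangle$, where $H^{\otimes}$ acts on all spins. It is therefore uniform on
$$V=\operatorname{rowspace}(M)\oplus\operatorname{im}M .$$
The rows of $M$ belonging to tail $i$ span all flips of its spins and of its root. The columns belonging to tail $i$ span the flip of its twin and all even-weight flips of its path probes. A fault on tail $i$ affects only these coordinates. Modulo $V$, it is thus either trivial or equal to a flip of the first path probe.

It follows that the tail faults of stages 1 and 2 add $E_0e$ modulo $V$, where the bits $e_i$ are independent. They have a common bias $\lambda>0$ that depends only on $p$ and $d$. Counting only the noise on path probes in stage 2 gives
$$\lambda\le(1-p)^{d_1K}\le\exp(-1)<1/2 .$$

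Let $w$ be the contribution of all other faults in these stages. It vanishes on end probes and twins. Let $V_0\subseteq V$ be the subspace that vanishes there too. A uniform element of $V$ has the form $v_0+(E_0+E_1)r+E_2r'$, with $v_0\in V_0$ and $r,r'\in\mathbb F_2^m$ independent and uniform. Adding an independent element of $V$ does not change its law. By (B1), $V$ contains $E_0As$, and it also contains $(E_0+E_1)b$. After the gates $X^{b_i}$, the string is therefore distributed as
$$v_0+w+(E_0+E_1)r+E_2r'+E_0(b+As+e).$$

After the swaps, write $r''$ for the contents of the end probes and $r''+x$ for those of the twins. Then $r''$ and $x$ are independent and uniform, and $r=r''+\kappa\circ x$. The string becomes
$$\big[v_0+(E_0+E_1+E_2)r''+w\big]+E_2x+E_0(b+\kappa\circ x+As+e).\tag{B2}$$
The law of the bracket does not involve $b$ or $\kappa$.

The rest of the circuit maps a string $y$ to $Jy+w'$. Here $J$ is the linear map that makes the copies, if any, and pads with zeros. The vector $w'$ collects the remaining, independent faults. Define $Y_0$ as $J$ applied to the bracket, plus $w'$, and define $\mathrm{Enc}(x,z)=J(E_2x+E_0z)$. This proves (a).

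**Step 4: the decoder.** The *value* of a probe is its bit in the short case, and the majority of its copies in the long case. The decoder does the following, breaking ties by fixed rules.

1. On each patch, compute spin estimates $\hat\sigma$ from the values of the edge probes, using Fact A.
2. Add to the value of each junction probe the estimates of its spins. Let $\mu_{ij}$ be the majority of the $L$ results in cell $(i,j)$.
3. Let $\hat x_i$ be the sum of the values of the $i$th end probe and its twin. Let $\hat z_i$ be the sum of the values of the path probes of tail $i$, the estimate of its root, and $\sum_j\mu_{ij}$. Output $(\hat x,\hat z)$.

Adding $\mathrm{Enc}(x,z)$ changes only the values of twins and of first path probes, by $x$ and $z$ respectively. This proves (b).

**Step 5: the decoding error.** By (B2), the probe values in $Y_0$ have the form $M\sigma+f$. The vector $M\sigma$ agrees on each end probe and its twin, and $f$ is determined by $w$ and $w'$. We say that a probe is *flipped* if $f$ equals $1$ on it.

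A patch spin is *struck* if it suffers a fault in stage 1. An edge or junction probe is *struck* if it suffers a fault before the copying is complete, or at any time in the short case. It is also struck if the faults on its copies flip a majority of them. Strikes are independent, and such a probe is flipped only if it or one of its spins is struck.

The faults on a copy flip it with bias $(1-p)^d\ge p^{1/10}$. A majority of copies is therefore flipped with probability at most
$$\exp(-g^2p^{1/5}/2)\le\exp(-p^{-1/20}/2).$$
A probe suffers a fault during the copying with probability $O(pg^3)$. The sum $\eta(p)$ of these two bounds tends to zero with $p$. Each layer causes a fault on a given qubit with probability at most $3p/2$. So for small $p_0$, every strike has probability at most $q:=2a$ in both cases.

A *bond* of a patch is a minimal set of edges whose removal disconnects it. Call a bond *bad* if at least half of its edge probes are flipped. A bond with $\ell$ edges involves at most $3\ell$ probes and spins, and one strike flips at most four edge probes. It is thus bad with probability at most $8^\ell q^{\ell/8}$.

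By planar duality, the edges of a bond can be listed along a non-backtracking walk in the dual lattice. Given the first edge, there are at most $3^\ell$ such lists. The bounding box of the bond's endpoints has sides of length at most $\ell$. Call a spin *spoiled* if it lies in the box of a bad bond of its patch with at most $L$ edges. This event depends only on faults within distance $L$ in the maximum norm, and its probability is at most
$$\sum_{\ell\ge1}2(2\ell+1)^2(24q^{1/8})^\ell .$$
We now fix $a$ so that this sum is at most $1/20$, and so that $24q^{1/8}\le1/2$ and $q\le1/40$. A bad bond with more than $L$ edges exists with probability $O(m^2L^42^{-L})=o(1)$.

Suppose that no such long bond exists. We claim that $\sigma+\hat\sigma$ is constant on the unspoiled spins of each patch. If it differs at $u$ and $v$, then the edges across which it changes contain a bond separating $u$ from $v$. On this bond, $\hat\sigma$ violates exactly the unflipped edges. Inverting $\hat\sigma$ on one side would make it violate exactly the flipped ones. By optimality of $\hat\sigma$ the bond is bad, so it has at most $L$ edges. Its box then spans the patch in neither direction, so the complement of the box is connected. Hence $u$ or $v$ lies in the box and is spoiled. This proves the claim. Denote the constants by $c_j$ on $\mathsf S_j$ and $c_{ij}$ on $\mathsf B_{ij}$, and put $c_{i0}=0$.

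An unflipped junction probe with unspoiled spins yields the result $c_{ij}+c_{i,j-1}+A_{ij}c_j$. A junction probe is flipped or has a spoiled spin with probability at most $3/20+4q\le1/4$. These events are independent within a cell. Except with probability $m^2e^{-L/8}=o(1)$, they affect fewer than half of the marked sites in every cell. The sum over $j$ then telescopes:
$$\sum_j\mu_{ij}=c_{ik}+(Ac)_i,\qquad c=(c_1,\dots,c_k).$$

The entries of $M\sigma$ on the path probes of tail $i$ sum to the value of $\sigma$ at the root. So $(\hat x_i,\hat z_i)=(0,(Ac)_i)$, unless the root is spoiled or a probe of tail $i$ is flipped. The tail faults of stages 1 and 2 do not enter $Y_0$. This exception therefore has probability at most $1/20+q$ in the short case, and at most $1/20+q+(K+2)\eta(p)$ in the long case. Both bounds are at most $1/10$ for small $p_0$. The exceptions are independent over $i$, so Hoeffding's inequality proves (c). $\square$

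Further idle qubits can be absorbed into $Y_0$, so the lemma also holds on larger grids.

**Corollary 6.** *Let $Y\sim P_{A,b,\kappa}$. The first component of $\mathrm{Dec}(Y)$ is uniform. Moreover, $\mathrm{Dec}(Y)$ is valid with probability $1-o(1)$, uniformly in $A,b,\kappa$.*

*Proof:* By (a) and (b), $\mathrm{Dec}(Y)=(\hat x,\hat z)$ is distributed as $\mathrm{Dec}(Y_0)+(x,z)$, which gives the first claim. On the event in (c),
$$\hat z+b+\kappa\circ\hat x=A(s+c)+e+e',$$
where $e'$ is determined by $Y_0$ and $|e'|\le m/8$. Given $Y_0$, the mean of $\mathrm{bias}(e+e')$ is at least $3\lambda/4$. Hoeffding's inequality completes the proof. $\square$

## Appendix C: Proof of Theorem 1

Given samples $(x_j,z_j)_{j\le N}$, call a pair $(x^*,z^*)$ *fresh* if $|x^*+x_j|\ge0.4m$ for all $j$. We first show that fresh valid pairs are hard to produce.

**Lemma 7** (No forgery). *Fix $\lambda$ as in Lemma 5 and an integer $c_0\ge1$. Let $k=2k_0$, $m=2^{\lceil\sqrt{k_0}\rceil}$ and $N=m^{c_0}$, and let $A,b,\kappa$ be uniform. Suppose that a $\mathrm{poly}(m)$-time algorithm $\mathcal F$, given $A$ and $N$ samples from $\mathcal R_{A,b,\kappa}$, outputs a fresh valid pair with probability at least $1/N$ for all large $k_0$. Then subexponential LPN is false.*

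*Proof:* Choose an even integer $t=O(\log m)$ with
$$t\ge21\log_2m,\qquad (0.7/0.65)^t\ge N^3m^2 .\tag{C1}$$
Let $h\in\mathbb F_2^m$ be the sum of $t$ independent uniformly random unit vectors. For every $v$,
$$\mathbf E_h\,\chi_h(v)=\mathrm{bias}(v)^t\ge0 .\tag{C2}$$
Put $\zeta=m^{-1/3}$. If $u$ has independent bits and $\mathrm{bias}(u)$ has mean $\mu$, then for large $m$,
$$\mathbf E_u\mathbf E_h\,\chi_h(u)\le(|\mu|+\zeta)^t+2e^{-m^{1/3}/2}\le2(|\mu|+\zeta)^t .\tag{C3}$$
We write $\mathrm{negl}$ for terms that are smaller in absolute value than every inverse polynomial in $m$. Since $k\le2\log_2^2m$, the quantity $2^km^{-t/7}$ is such a term.

**Two experiments.** Draw $h$. If $h=0$, set the score $S$ to zero. Otherwise, draw $A$ uniformly subject to $h^{\mathsf T}A=0$, and draw $b,\kappa,x_1,\dots,x_N$ uniformly. Then draw independent vectors $w_1,\dots,w_N$ in one of two ways.

- In the *real* experiment, $w_j=As_j+e_j$ as in (1).
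- In the *ideal* experiment, $w_j$ has density $1+\lambda^{|h|}\chi_h$ relative to the uniform distribution.

Run $\mathcal F$ on $A$ and the pairs $(x_j,z_j)$, where $z_j=b+\kappa\circ x_j+w_j$. For its output $(x^*,z^*)$, put
$$v^*=z^*+b+\kappa\circ x^*,\qquad S=\mathbb 1[\text{fresh}]\,\chi_h(v^*).$$
For $h\ne0$, the density of $A$ relative to a uniform matrix is
$$2^k\,\mathbb 1[h^{\mathsf T}A=0]=\sum_{s\in\mathbb F_2^k}\chi_h(As).\tag{C4}$$

**The real score is large.** Given $A$, the run of $\mathcal F$ does not depend on $h$. Apply (C4) and then (C2), subtracting the term $h=0$. With $A$ now uniform, this gives
$$\mathbf E_{\rm real}S\ge\mathbf E\Big[\mathbb 1[\text{fresh}]\sum_s\mathrm{bias}(v^*+As)^t\Big]-2^k\Pr[h=0].$$
Every summand is nonnegative, and a valid output makes one of them at least $(0.7\lambda)^t$. Taking $u$ uniform in (C3) gives $\Pr[h=0]\le2\zeta^t$. Therefore
$$\mathbf E_{\rm real}S\ge(0.7\lambda)^t/N-\mathrm{negl}.\tag{C5}$$

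**The ideal score is small.** Let $\mathbf E^\circ$ refer to the same experiment with all $(x_j,z_j)$ uniform and independent of $(h,A,b,\kappa)$. Put $\beta=\lambda^{|h|}$ and $\xi_j=\chi_h(z_j+b+\kappa\circ x_j)$. Then
$$\mathbf E_{\rm ideal}S=\mathbf E^\circ\Big[S\prod_j(1+\beta\xi_j)\Big]=\mathbf E^\circ S+\sum_j\mathbf E^\circ[S\beta\xi_j]+\mathbf E^\circ[S\rho],$$
where $\rho=\prod_j(1+\beta\xi_j)-1-\beta\sum_j\xi_j$. Under $\mathbf E^\circ$, the pair $(b,\kappa)$ is independent of $h$ and of the entire run of $\mathcal F$. Averaging over $b$ gives $\mathbf E^\circ S=0$.

Next consider the remainder, for fixed $h\neq0$. If $N\beta\le1$, then $|\rho|\le e^{N\beta}-1-N\beta\le(N\beta)^2$. If $N\beta>1$, then the mean of $|\rho|$ is at most $2+N\beta\le3(N\beta)^2$, because the product is a probability density. Applying (C3) to bits of bias $\lambda^2\le\lambda/2$ yields
$$|\mathbf E^\circ[S\rho]|\le3N^2\,\mathbf E_h\lambda^{2|h|}\le6N^2(0.5\lambda+\zeta)^t .\tag{C6}$$

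It remains to bound the linear terms. Fix $j$, and let $\Delta$ be the set where $x^*$ and $x_j$ differ. Averaging $\chi_h(v^*)\xi_j$ over $\kappa$ gives $\chi_h(z^*+z_j)\,\mathbb 1[h|_\Delta=0]$. Moreover,
$$\lambda^{|h|}\,\mathbb 1[h|_\Delta=0]=\mathbf E_u\chi_h(u),$$
where $u$ has independent bits, of bias $0$ on $\Delta$ and $\lambda$ elsewhere. Take absolute values, apply (C4), and add the nonnegative term $h=0$. With $A$ uniform, we obtain
$$|\mathbf E^\circ[S\beta\xi_j]|\le\mathbf E\Big[\mathbb 1[\text{fresh}]\sum_s\mathbf E_u\mathbf E_h\,\chi_h(u+As)\Big].\tag{C7}$$
The mean of $\mathrm{bias}(u+As)$ is $\mu_s=\frac\lambda m\sum_{i\notin\Delta}(-1)^{(As)_i}$. Freshness gives $|\mu_s|\le0.6\lambda$.

Only a few of the $\mu_s$ can be large, however $\Delta$ was chosen. Except with probability $2^{k+1}e^{-m^{1/3}/2}$, we have $|\mathrm{bias}(As)|\le\zeta$ for all $s\ne0$. The exceptional matrices contribute $\mathrm{negl}$ to (C7), since the sum is at most $2^k$. For the other matrices, the unit vectors $\varphi_s=m^{-1/2}((-1)^{(As)_i})_i$ have pairwise inner products of size at most $\zeta$. Each $\mu_s$ is the inner product of $\varphi_s$ with one fixed vector of norm at most $1$. Suppose that $R$ values of $s$ have $|\mu_s|\ge\sqrt{2\zeta}$. Summing their vectors with suitable signs gives
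$$2\zeta R^2\le\Big\|\sum\pm\varphi_s\Big\|^2\le R+\zeta R^2,$$
so $R\le1/\zeta$. For large $m$ we have $\sqrt{2\zeta}+\zeta\le m^{-1/7}$. By (C3), the right side of (C7) is thus at most $2m^{1/3}(0.6\lambda+\zeta)^t+\mathrm{negl}$.

Together with (C6) and (C1), this gives
$$|\mathbf E_{\rm ideal}S|\le8N^2m\,(0.65\lambda)^t+\mathrm{negl}\le\frac8m\cdot\frac{(0.7\lambda)^t}N+\mathrm{negl}.$$
By (C5), the two expected scores differ by at least an inverse polynomial in $m$.

**Reduction from LPN.** Suppose we are given a uniform $A'\in\mathbb F_2^{m\times k_0}$ and vectors $y_1,\dots,y_N$. Either all are uniform, or $y_j=A's'_j+e'_j$ with independent uniform secrets and noise of bias $1/2$. By a hybrid argument, distinguishing these cases solves LPN in dimension $k_0$, with the advantage divided by $N$.

Draw $h$, and suppose that it is nonzero with support $I$. Choose the rows $A_I$ uniformly subject to summing to zero. They have rank $|I|-1$ except with probability $2^{t-k}=\mathrm{negl}$. Since $t\le k_0$ for large $k_0$, there is a matrix $B\in\mathbb F_2^{k\times k_0}$ of full column rank with $A_IB=0$. For $i\notin I$, choose the row $A_i$ uniformly subject to $A_iB=A'_i$. Then $A$ is uniform subject to $h^{\mathsf T}A=0$.

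For each $j$, draw $s''_j$ uniformly. Let $w_j$ be the sum of $As''_j$, the vector $y_j$ with its entries on $I$ set to zero, and independent noise of bias $\lambda$ on $I$ and $2\lambda$ elsewhere.

In the LPN case, $w_j=A(s''_j+Bs'_j)+e_j$ with noise of bias $\lambda$ everywhere. This is the real experiment. In the uniform case, $w_j$ is uniform outside $I$. If the rank condition holds, its restriction to $I$ is an independent uniform even-weight string plus noise of bias $\lambda$. Its density is then $1+\lambda^{|h|}\chi_h$, as in the ideal experiment.

We complete the experiment and accept with probability $(1+S)/2$. This takes time $\mathrm{poly}(m)=2^{O(\sqrt{k_0})}$ and has advantage $2^{-O(\sqrt{k_0})}$. $\square$

*Proof of Theorem 1:* Suppose that a learner exists. Take the parameters of Lemma 7, with $N$ bounding the running times of the learner and its generator. We stop either one if it exceeds this bound.

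Given $A$ and samples $(x_j,z_j)$, the algorithm $\mathcal F$ adds an independent copy of $Y_0$ to each $\mathrm{Enc}(x_j,z_j)$. By Lemma 5(a), the results are samples from $P_{A,b,\kappa}$. It passes them to the learner, together with the layers that do not depend on $(b,\kappa)$. It then draws $y^*$ from the learned generator and outputs $\mathrm{Dec}(y^*)$.

Fix $A,b,\kappa$ and the training set. By Corollary 6 and Hoeffding's inequality, the strings with a fresh valid decoding have mass at least $1-o(1)-Ne^{-m/50}$ under $P_{A,b,\kappa}$. An $\varepsilon$-accurate generator gives them mass at least $1-\varepsilon-o(1)$. So $\mathcal F$ succeeds with probability at least $(1-\delta)(1-\varepsilon)-o(1)\ge1/N$, and Lemma 7 applies. $\square$

## Appendix D: Proof of Theorem 2

*Proof:* Take $m=k^2$ samples from an LPN challenge, and add noise to the labels to lower the bias from $1/2$ to $\lambda$. This gives $(A,w)$, where $w$ is either $As+e$ or uniform. The quantity $\nu$ in (A1) is $e^{-\Omega(m)}$.

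We know the circuit of $P=P_{A,0,0}$ and can sample from $P$. We run the learner to obtain an evaluator for some $Q$, without using $w$. Put $Y=Y_0+\mathrm{Enc}(x,w)$ with $x$ uniform. Draw $z_1,\dots,z_m$ uniformly, and accept if
$$Q(Y)>Q(Y+\mathrm{Enc}(0,z_i))\quad\text{for all }i .$$
If $w$ is uniform, the $m+1$ arguments are exchangeable, so we accept with probability at most $1/(m+1)$.

Otherwise $Y\sim P$. Assume that $\mathrm{TV}(P,Q)\le\varepsilon$, and let $G$ be the set of strings with a valid decoding. By Corollary 6, $P(G)=1-o(1)$. By Lemma 5(b) and (A1), the distribution
$$\bar Q(y)=\mathbf E_zQ(y+\mathrm{Enc}(0,z))$$
satisfies $\bar Q(G)\le\nu$. Let $G'=\{y\in G:Q(y)\le\nu^{-1/2}\bar Q(y)\}$. Then $Q(G')\le\sqrt\nu$, and hence $P(G')\le\varepsilon+\sqrt\nu$.

For $Y\in G\setminus G'$, Markov's inequality shows that each comparison fails with probability at most $\sqrt\nu$. Overall we accept with probability at least $(1-\delta)(1-\varepsilon)-o(1)$. This constant advantage contradicts LPN. $\square$

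## Appendix E: Proof of Theorem 3

*Proof:* We use the Fourier method of Ref. [28]. Choose $m=\Theta(\sqrt n/\log^2n)$ so that the circuits of Lemma 5 fit on the grid. Put $k=\lfloor\lambda^2m/4\rfloor$, so that $\nu=e^{-\Omega(m)}$.

For uniform $A$, a given $h\ne0$ satisfies $h^{\mathsf T}A=0$ with probability $2^{-k}$. By a union bound, there are a constant $\alpha>0$ and a matrix $A$ for which all such $h$ have weight at least $\alpha m$. Fix this $A$, and let the target be $P_b=P_{A,b,0}$ with $b$ uniform.

For a query $\phi$, put $\psi(z)=\mathbf E\,\phi(Y_0+\mathrm{Enc}(x,z))$ with $x$ uniform. Then $|\psi|\le1$, and by Lemma 5(a),
$$\mathbf E_{P_b}\phi=\sum_{h:\,h^{\mathsf T}A=0}\hat\psi(h)\,\lambda^{|h|}\chi_h(b).$$
As a function of $b$, this has mean $\hat\psi(0)$. By Parseval's identity its variance is at most $\lambda^{2\alpha m}\le4^{-\alpha m}$. For $\tau\ge2^{-\alpha m/2}$, Chebyshev's inequality shows that $\hat\psi(0)$ is a permitted answer for all but a fraction $2^{-\alpha m}$ of the strings $b$. Let the oracle give this answer whenever it is permitted.

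Consider a reference run in which every answer is $\hat\psi(0)$. Its queries and its hypothesis $Q$ are independent of $b$. With at most $2^{\alpha m/2}$ queries, the actual run departs from it with probability at most $2^{-\alpha m/2}$.

Let $G_b$ be the set of strings whose decoding is valid for $(A,b,0)$. By (A1), $\mathbf E_bQ(G_b)\le\nu$. If $\mathrm{TV}(P_b,Q)\le\varepsilon$, then Corollary 6 gives $Q(G_b)\ge(1-\varepsilon)/2$ for large $m$. The learner thus succeeds with probability at most
$$2^{-\alpha m/2}+\frac{2\nu}{1-\varepsilon}=o(1),$$
which is less than $1-\delta$ for large $n$. $\square$

## Appendix F: Proof of Theorem 4

Let $D\in\{1,2\}$ be the lattice dimension. Cut the lattice into blocks of side $2d$, where the last block in each direction may be shorter. Two blocks are adjacent if they touch, possibly at a corner. For a set $S$ of blocks and the output state $\varrho$, define
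$$X_S(y)=\bigotimes_{B\in S}\big(2^{|B|}|y_B\rangle\langle y_B|-I\big),\qquad F_S(y)=\mathrm{tr}[\varrho X_S(y)].$$
Non-adjacent blocks have disjoint light cones, so $F_S$ factorizes over the components of $S$. For a set $\Lambda$ of blocks containing $n_\Lambda$ qubits, the marginal on $\Lambda$ therefore satisfies
$$2^{n_\Lambda}P(y_\Lambda)=\sum_{S\subseteq\Lambda}F_S(y)=Z(w),\qquad w_\Gamma=F_\Gamma(y).\tag{F1}$$
The next bound is a pointwise counterpart of the trace-norm estimate in Ref. [22]. See also Ref. [23].

**Lemma 8.** *If $C$ is large enough, $p\le1/2$ and $d\ge Cd_*(p)$, then $|F_S(y)|\le(\omega\theta/2)^{|S|}$ for all $S$ and $y$, where $\theta=e^{-pd/40}\le1/2$.*

*Proof:* Split the noisy circuit as $\Phi_3\Phi_2\Phi_1$, with at least $d/4$ layers in each part. The light cone of $S$ contains $n'\le16d^2|S|$ qubits. Let $Y$ be $2^{n'}$ times the projector onto $|0^{n'}\rangle$ on these qubits, tensored with the identity. Then
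$$F_S(y)=2^{-n}\,\mathrm{tr}\big[\Phi_2^\dagger\Phi_3^\dagger(X_S)\,\Phi_1(Y)\big].$$

Put $r=1+(1-p)^{d/2}$. For large $C$ we have $16d^2(r-1)\le1$, so $\|Y\|_r\le2^{n'(r-1)}\le2^{|S|}$. Unitaries preserve these norms. Applying Fact B layer by layer gives $\|\Phi_1(Y)\|_2\le2^{|S|}$. The operator $X_S$ is a signed sum of $2^{|S|}$ operators of the same form as $Y$, so likewise $\|\Phi_3^\dagger(X_S)\|_2\le4^{|S|}$.

Throughout the backward evolution of $X_S$, every Pauli string that occurs acts nontrivially within distance $d$ of each block of $S$. It thus has weight at least $|S|/9$. Each noise layer of $\Phi_2^\dagger$ therefore multiplies the $2$-norm by at most $(1-p)^{|S|/9}$. The Cauchy–Schwarz inequality gives $|F_S(y)|\le(8e^{-pd/36})^{|S|}$. Since $pd\ge C\ln2$, the claim follows for large $C$. $\square$

*Proof of Theorem 4:* **Depth $d\ge Cd_*(p)$.** Put $\xi=\varepsilon/(100n^2)$, and let $\ell\ge0$ be the least integer with $\theta^{\ell+1}\le\xi$. Then $\ell\le40\ln(1/\xi)/(pd)$.

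For each connected $\Gamma$ with $|\Gamma|\le\ell$ and each value of $y_\Gamma$, estimate $w_\Gamma=F_\Gamma(y)$ to within $\xi(\omega\theta/2)^{|\Gamma|}$. Each of these numbers is the expectation under $P$ of a known function bounded by $2^{(2d)^D\ell}$. The number of queries and the inverse tolerance are thus $(n/\varepsilon)^{O(d^{D-1}/p)}$. Call the estimates $\hat w_\Gamma$. For the analysis, set $\hat w_\Gamma=w_\Gamma$ when $|\Gamma|>\ell$.

For $|u|\le1$, the weights $w+u(\hat w-w)/\xi$ lie in the polydisc of Fact C. The Schwarz lemma gives
$$|\log Z(\hat w)-\log Z(w)|\le2n\xi .$$
For $|u|\le1/\theta$, the weights $u^{|\Gamma|}\hat w_\Gamma$ also lie in the polydisc. By Cauchy's estimate, truncating the Taylor series of the logarithm at order $\ell$ changes its value at $u=1$ by at most $2n\theta^{\ell+1}\le2n\xi$. The truncated series uses only the estimated weights. By (F1), we can thus compute every marginal $P(y_\Lambda)$ up to a factor $e^{\pm4n\xi}$.

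If $\ell=0$, this shows that the uniform distribution is $\varepsilon$-close to $P$, and we output it. Otherwise, order the blocks and define $Q$ by the chain rule, normalizing the estimated marginals over each new block. Every conditional probability is correct up to a factor $e^{\pm8n\xi}$. Hence $Q(y)/P(y)$ lies within $e^{\pm8n^2\xi}$, and $\mathrm{TV}(P,Q)\le\varepsilon$. The chain rule provides a generator and an evaluator with running time $(n/\varepsilon)^{O(d^{D-1}/p)}$. This proves the second part, and the first part for $d\ge Cd_*(p)$.

**A line with $d<Cd_*(p)$.** The last noise layer acts on an underlying outcome string by *erasing* each bit with probability $p$, that is, by replacing it with a uniform bit. Given the underlying string and any observed bits, erasures are independent and each has probability at least $p/2$. The parts of the string on the two sides of an interval of length $2d$ are independent.

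Take two values of the past $y_{<i}$ that agree in their last $2dj$ positions, and split these positions into $j$ intervals of length $2d$. Run two independent copies of the process, conditioned on the two pasts. Except with probability $(1-(p/2)^{4d})^j$, some interval is fully erased in both copies. Condition on which interval is the leftmost with this property. This event involves no erasures further to the right. The law of $y_i$ in each copy then depends only on the observed bits to the right of that interval, and these agree.

Consequently, for some $\ell=O_p(\log(n/\varepsilon))$ and all $y$,
$$\big|P(y_i\mid y_{<i})-P(y_i\mid y_{i-\ell},\dots,y_{i-1})\big|\le\varepsilon/2n .$$
Every pattern on $\ell+1$ bits has probability at least $(p/2)^{\ell+1}$. Polynomially many queries of tolerance $(\varepsilon/10n)(p/2)^{\ell+1}$ therefore determine all these short conditionals to within $\varepsilon/2n$. Replacing the conditionals one at a time shows that the resulting Markov chain is $\varepsilon$-close to $P$. It can be sampled and evaluated in polynomial time. $\square$
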